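# Exact Thompson Sampling in Online RLHF without Completeness: Bellman Rank, Eluder Dimension and the Choice of Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unmodified Thompson sampling in online reinforcement learning from human feedback (RLHF). Transitions are unknown and stochastic, and the prior is arbitrary. A class of $N$ candidates contains the optimal action-value function and the reward, but need not be Bellman complete. Under low Bellman rank $d$, we prove Bayesian regret $\widetilde O(\mathrm{poly}(d)\sqrt{T\log N})$, with no dependence on the size of the transition class. Under low eluder dimension $d$, this rate is false, and the choice of comparison policy becomes decisive. Comparing with a second posterior draw or a fixed reference can give linear regret for exponentially many rounds. Comparing with the previous round's policy gives worst-case regret $\widetilde\Theta((d^2T^2\log N)^{1/3})$. The main tool is an inequality relating the drifts of one process in two filtrations when the finer drift has low rank.

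## 1 Introduction

In online RLHF, a learner generates two trajectories and is told which one is preferred. Thompson sampling (TS) is perhaps the simplest way to explore in this setting: draw a hypothesis from the posterior, and compare its greedy policy with some other policy, the *comparator*.

Feng and Fu [8] ask for a model-free theory of this algorithm, in which regret is governed by the value class and its Bellman eluder dimension. They state a $\sqrt T$ bound with known transitions, for a Bellman complete class that has been enlarged to contain all posteriors. They leave open what happens without completeness.

With unknown transitions, this is a real obstacle. Without completeness, a candidate is tested through its *average* Bellman error under a policy, and the usual algorithms estimate this average by running the policy many times. TS may never draw the same policy twice. We determine whether it learns nevertheless.

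| Comparator | Low Bellman rank | Low eluder dimension (worst case) |
|---|---|---|
| Previous round's policy | $\widetilde O(\sqrt T)$ | $\widetilde\Theta(T^{2/3})$ |
| Independent posterior draw | $\widetilde O(\sqrt T)$ | $\Theta(T)$ |
| Fixed reference policy | $\widetilde O(\sqrt T)$ | $\Theta(T)$ |

First, *low Bellman rank suffices*. TS attains $\sqrt T$ regret without optimism, batching or a modified likelihood, and the algorithm does not use the rank.

Second, *low eluder dimension does not suffice*. We construct problems of dimension $O(\log N)$ on which TS has linear regret for $N^{\Omega(1)}$ rounds. Both results also hold for ordinary posterior sampling with observed rewards. So two complexity measures that give similar guarantees for elimination algorithms are exponentially separated for TS.

Third, *the previous-round comparator repairs this failure*. In [8, 23] it is a convenient way to control the regret of both policies. It also runs each sampled policy twice, and we show that this second rollout restores polynomial learning. We find the resulting rate in $d$, $T$ and $\log N$, up to logarithmic factors.

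Our results concern Bayesian regret and finite classes. We use "model-free" as in [9, 15]: the bounds do not involve the size of the transition class, although the exact posterior uses a prior on transitions.

### 1.1 Related works

**RLHF theory.** Novoseller et al. [16] compare two posterior draws. Wu and Sun [23] use the previous-round comparator, and their TS bound depends on the eluder dimensions and bracketing numbers of the transition and reward classes. Wang et al. [22] reduce RLHF to reward-based learning when the reward class has low eluder dimension. Chen et al. [4] give an optimistic algorithm under coverability and completeness, and remove completeness for deterministic transitions with outcome rewards.

**Thompson sampling.** Guarantees for exact posterior sampling pay for the complexity of the transition model. This includes [18] and the recent minimax bounds of Goo and Hong [11] for tabular and linear mixture MDPs. Dann et al. [5] obtain model-free bounds under completeness by modifying the prior and the likelihood.

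**Learning without completeness.** Elimination algorithms handle low Bellman rank [12] and low Bellman eluder dimension [13], with $\sqrt T$ regret in [6]. The decision-estimation methods of [9, 15] use batches, and reach $T^{2/3}$ for average Bellman errors. These methods observe rewards and deliberately repeat policies. The value of a second independent sample for estimating squared Bellman errors goes back to [2]; see [7] for an offline separation.

## 2 Preliminary

**Notation.** Put $L=\log(4T)$ and $\iota=\log(4NT)$. The symbol $\lesssim$ hides an absolute constant. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

**Markov decision processes (MDP).** An MDP $M=(P,r)$ has horizon $H$, a fixed initial state $s_1$, and rewards $r_h(s,a)\in[0,1]$. The state and action sets are finite, and their sizes appear in no bound. We write $V^\pi$ and $V^*$ for values at $s_1$, and $r(\tau)$ for the total reward of a trajectory.

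**Reinforcement learning with human feedback (RLHF).** In round $t$, the learner chooses policies $\pi_t^0,\pi_t^1$ and observes $O_t=(\tau_t^0,\tau_t^1,o_t)$. The trajectories are independent rollouts of these policies, and
$$\mathbb P(o_t=0\mid \tau_t^0,\tau_t^1,M)=\Phi\big(r(\tau_t^0)-r(\tau_t^1)\big).$$

**Assumption 2.1.** The link $\Phi$ is known, and $\Phi'\ge1/\kappa$ on $[-H,H]$.

The MDP is drawn from a known prior $\mu$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(V^*-V^{\pi_t^0}\big).$$

### 2.1 Function approximation

Let $\Theta$ be a set of $N\ge2$ pairs $\theta=(f,r)$, where $f=(f_h)_{h\le H}$ takes values in $[0,H]$. Let $\mathcal F$ be the set of first components, $\pi_f$ the greedy policy of $f$, and $\Pi=\{\pi_f:f\in\mathcal F\}$.

**Assumption 2.2 (Realizability).** Almost surely, $\theta^*=(f^*,r)\in\Theta$, where $f^*=Q^*$.

Set $f_{H+1}=0$. The total average Bellman error is
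$$\mathcal E(\pi,f)=\sum_{h=1}^H\mathbb E_\pi\Big[f_h(s_h,a_h)-r_h(s_h,a_h)-\max_a f_{h+1}(s_{h+1},a)\Big].$$
With $G=H^2$, define
$$\Gamma_f(\tau)=\sum_h\Big(\max_af_h(s_h,a)-f_h(s_h,a_h)\Big)\in[0,G].$$
Put $B(\pi,f)=\mathbb E_\pi\Gamma_f$ and $v_f=\max_af_1(s_1,a)$. Telescoping gives
$$\mathcal E(\pi,f)=v_f-V^\pi-B(\pi,f),\qquad B(\pi,f^*)=V^*-V^\pi,\qquad B(\pi_f,f)=0.\tag{1}$$

### 2.2 Bellman rank and eluder dimension

Preferences depend only on differences of total rewards. Moreover, eluder-type structure at each separate step does not make trajectory feedback learnable [4]. We therefore measure the complexity of
$$\mathcal D((\pi,\pi'),f)=\mathcal E(\pi,f)-\mathcal E(\pi',f).$$
This matrix depends on $M$. Its rows are indexed by $\Pi^2$ and its columns by $\mathcal F$.

Following [13], the $\epsilon$-eluder dimension of a function class is the greatest length of a sequence $x_1,x_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, each $x_i$ has a *witness* $g$ in the class with
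$$\sum_{s<i}g(x_s)^2\le\epsilon'^2<g(x_i)^2.$$

**Definition 2.3.** The *pairwise Bellman rank* $d_R$ is the least $d\ge1$ such that, almost surely, $\mathcal D$ is entrywise within $T^{-1/2}$ of a matrix of rank at most $d$. The *pairwise Bellman eluder dimension* $d_E$ is the least $d\ge1$ such that, almost surely, the columns of $\mathcal D$ have $T^{-1/2}$-eluder dimension at most $d$.

If the usual Q-type Bellman rank is at most $d$, then $d_R\le Hd$. The factorization is unknown and may depend on $M$.

## 3 Posterior sampling

The posterior before round $t$ is
$$\mu_t(dM)\propto\mu(dM)\prod_{s<t}\mathbb P_M(O_s\mid\pi_s^0,\pi_s^1).$$
Let $p_t$ be the law of $\theta^*$ under $\mu_t$. If the transitions are known, the trajectory probabilities cancel, leaving the preference likelihood used in [8].

### 3.1 Function class completion

Feng and Fu measure the eluder dimension after closing the class under posterior mixtures. If signed mixtures are also allowed, this turns eluder dimension into rank.

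**Lemma 3.1.** Suppose the symmetric convex hull of the columns of $\mathcal D$ almost surely has $T^{-1/2}$-eluder dimension at most $d$, where $d\ge1$. Then $d_R\le d$.

*Proof.* Take a maximal eluder sequence $x_1,\dots,x_n$ with $\epsilon'=T^{-1/2}$, so $n\le d$. Give the span of the columns the norm whose unit ball is the hull. By maximality, evaluation at any $x$ has norm at most $T^{-1/2}$ on the subspace $\{g:g(x_1)=\dots=g(x_n)=0\}$.

Extend this restriction to the span by Hahn–Banach. Evaluation at $x$ minus the extension vanishes on the subspace, so it is a combination of the evaluations at the $x_i$. Thus every row of $\mathcal D$ is within $T^{-1/2}$ of the span of $n$ fixed rows. ∎

## 4 Thompson sampling algorithm

### 4.1 Algorithm

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose a comparator $\pi_t^1\in\Pi$, using past data and fresh randomness.
2. Draw $\theta^t=(f^t,r^t)\sim p_t$ and set $\pi_t^0=\pi_{f^t}$.
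3. Observe $O_t$ and update the posterior.

**Comparator rules.** Fix $\pi_{\rm ref}\in\Pi$.

- The *lagged* rule takes $\pi_1^1=\pi_{\rm ref}$, and then $\pi_t^1=\pi_{t-1}^0$.
- The *independent* rule takes the greedy policy of a separate draw from $p_t$.
- The *fixed* rule always takes $\pi_{\rm ref}$.

For the first two rules, the two-policy regret of [8] lies between $\mathrm{Regret}(T)$ and $2\,\mathrm{Regret}(T)+H$.

**Computation.** We assume exact sampling and make no claim about its cost.

### 4.2 Theoretical guarantee

Assumptions 2.1 and 2.2 are in force.

**Theorem 4.1 (Bellman rank).** For every prior and every comparator rule, with $d=d_R$,
$$\mathrm{Regret}(T)\lesssim L^4\Big(\kappa d\sqrt{T\iota}+H^2d^{3/2}\sqrt{T(d+\iota)}\Big).$$

By Lemma 3.1, $d$ can also be the eluder dimension of the symmetric completion. This gives a $\sqrt T$ guarantee of the kind sought in [8], without known transitions or completeness.

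**Theorem 4.2 (Eluder dimension).** For every prior, the lagged rule satisfies
$$\mathrm{Regret}(T)\lesssim\big(H(H^2+\kappa)\,d_E\,LT\big)^{2/3}\iota^{1/3}.$$

**Theorem 4.3 (Lower bounds).** Let $N\ge(10T)^6$ and $d\ge400\log N$. For each statement below, there are a class of size $N$, a reference policy and a prior, with $H=2$ and $d_E\le d$, for which it holds.

1. Under the independent and fixed rules, $\mathrm{Regret}(T)\ge T/24$.
2. Under the lagged rule, $\mathrm{Regret}(T)\gtrsim\min\{T,(d^2T^2\log N)^{1/3}\}$.

In this parameter range, Theorem 4.2 is therefore tight up to a factor $L^{2/3}$ for constant $H$ and $\kappa$.

**Corollary 4.4 (Ordinary RL).** Consider posterior sampling with one rollout per round and observed rewards. Assume only that $Q^*\in\mathcal F$ and $|\mathcal F|\le N$. If $\mathcal E$ almost surely has rank at most $d$, then
$$\mathrm{Regret}(T)\lesssim L^4H^2d^{3/2}\sqrt{T(d+\iota)}.$$
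In contrast, for $N\ge(10T)^6$, some instance of Bellman eluder dimension $O(\log N)$ has $\mathrm{Regret}(T)\ge T/24$.

### 4.3 Key ideas in proving Theorems 4.1 and 4.2

Let $\mathcal H_{t-1}$ be generated by the first $t-1$ rounds and the choices $\pi_t^1,\theta^t$. Let $\mathcal H_T$ contain all $T$ rounds, and put $\mathcal K_t=\mathcal H_t\vee\sigma(M)$. Define
$$\widehat\Delta_t=\Phi^{-1}\big(\mathbb P(o_t=0\mid\mathcal H_{t-1},\tau_t^0,\tau_t^1)\big)\in[-H,H],$$
$$\ell_t(f)=\frac{\Gamma_f(\tau_t^1)-\Gamma_f(\tau_t^0)-\widehat\Delta_t}{2G}\in[-1,1].$$
This observable residual has a *predictive drift* and a *true drift*:
$$\bar A_t=\mathbb E[\ell_t\mid\mathcal H_{t-1}],\qquad A_t=\mathbb E[\ell_t\mid\mathcal K_{t-1}].\tag{2}$$
Write $\mathcal D_t(f)=\mathcal D((\pi_t^0,\pi_t^1),f)$ and $K=1+\kappa/G$.

**Lemma 4.5.** For every comparator rule:

1. $\mathcal D_t(f)=2G(A_t(f)-A_t(f^*))$.
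2. $\mathbb E\sum_t\bar A_t(f^*)^2\le4K^2\log N$ and $\mathbb E\max_t\sum_{s<t}\bar A_s(f^t)^2\le8K^2\iota$.
3. $\mathrm{Regret}(T)\le\mathbb E\sum_t\mathcal D_t(f^t)+G\sqrt{T\log N}\le2G\,\mathbb E\sum_tA_t(f^t)+2KG\sqrt{T\log N}$.

The posterior controls $\bar A$, whereas the rank assumption concerns $A$. Averaging over MDPs can destroy low rank, so the usual potential argument applies to neither. The next theorem connects them.

**Theorem 4.6 (Drift comparison).** Let $\mathcal H_t\subseteq\mathcal K_t$ be any two filtrations, and let $|\mathcal F|\le N$. Let $f^t\in\mathcal F$ be $\mathcal H_{t-1}$-measurable and $\ell_t\in[-1,1]^{\mathcal F}$ be $\mathcal H_t$-measurable. Define the drifts by (2). Suppose $(A_t(f))_{t\le T,f\in\mathcal F}$ is almost surely entrywise within $T^{-1/2}$ of a matrix of rank at most $d$, where $d\ge1$. Then, with probability at least $1-1/T$,
$$\Big|\sum_{t=1}^TA_t(f^t)\Big|\lesssim L^4d\sqrt{T(\beta+d\iota+d^2)},\qquad\beta=\max_t\sum_{s<t}\bar A_s(f^t)^2.$$

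To prove it, we approximate the unknown column factor of $A$ by past residuals, using ridge regression at logarithmically many scales. At scale $\lambda$, the approximation has statistical complexity $T/\lambda$, which can be large. However, the ridge residual provides a test of total variance only $\lambda$. Their product is $T$ at every scale.

For Theorem 4.2, we use the first rollout of a policy as a predictable weight for its second rollout. Since $\Gamma_f\ge0$, the variance of these weights is bounded by the regret itself. Solving the resulting inequality gives $T^{2/3}$.

### 4.4 Proof of Theorem 4.1

Lemma 4.5 and Theorem 4.6 are proved in Appendices A and B.

**Step I: Simplifying the regret.** By Lemma 4.5(3), it suffices to bound $2G\,\mathbb E\sum_tA_t(f^t)$.

**Step II: Checking the rank.** By Lemma 4.5(1), $A$ is entrywise within $T^{-1/2}$ of a matrix of rank at most $d_R+1$.

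**Step III: Comparing the drifts.** Apply Theorem 4.6. Its failure event contributes at most $1$ to $\mathbb E\sum_tA_t(f^t)$. Lemma 4.5(2) gives $\mathbb E\sqrt\beta\lesssim K\sqrt\iota$. Since $GK=H^2+\kappa$, the bound follows. ∎

## 5 Conclusion

Without completeness, exact TS has $\sqrt T$ regret under low Bellman rank. Under low eluder dimension, it can fail with one rollout per draw, and the second rollout supplied by the lagged comparator gives the rate $T^{2/3}$. We have not determined the best powers of $d$ and $H$ in Theorem 4.1.

## Appendix A. Predictive Bellman error

Let $\bar P_t$ be the law of $O_t$ given $\mathcal H_{t-1}$. When $p_t(\theta)>0$, let $P_t^\theta$ be its law given also $\theta^*=\theta$, and set $\epsilon_t(\theta)=\mathrm{TV}(P_t^\theta,\bar P_t)$.

We use a standard Hellinger martingale. We also use the posterior sampling identity [19]: given everything before the draw, $\theta^t$ and $\theta^*$ have the same law.

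**Lemma A.1.** We have $\mathbb E\exp\big(\tfrac12\sum_t\epsilon_t(\theta^*)^2\big)\le\sqrt N$. For each $t$, the same bound holds with the sum replaced by $\sum_{s<t}\epsilon_s(\theta^t)^2$.

*Proof.* The Hellinger affinity $\alpha_t$ of $P_t^\theta$ and $\bar P_t$ satisfies $\alpha_t\le\sqrt{1-\epsilon_t(\theta)^2}\le e^{-\epsilon_t(\theta)^2/2}$. Given $\theta^*=\theta$, the product
$$\prod_t\alpha_t^{-1}\sqrt{\bar P_t(O_t)/P_t^\theta(O_t)}$$
has mean one. By Bayes' rule,
$$\prod_t\bar P_t(O_t)/P_t^\theta(O_t)=p_1(\theta)/p_{T+1}(\theta)\ge p_1(\theta).$$
The conditional exponential moment is therefore at most $p_1(\theta)^{-1/2}$. Averaging gives $\sum_\theta\sqrt{p_1(\theta)}\le\sqrt N$. The second claim follows from the posterior sampling identity. ∎

**Proof of Lemma 4.5.** Part (1) follows from (1), since $\widehat\Delta_t$ does not depend on $f$.

For part (2), let $\theta=(f,r)$. By (1), the variables $\Gamma_f(\tau^1)-\Gamma_f(\tau^0)$ and $r(\tau^0)-r(\tau^1)$ have the same mean under $P_t^\theta$. Hence
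$$\big|\mathbb E_{P_t^\theta}\ell_t(f)\big|\le\frac{\kappa}{2G}\mathbb E_{P_t^\theta}\big|P_t^\theta(o=0\mid\tau^0,\tau^1)-\bar P_t(o=0\mid\tau^0,\tau^1)\big|\le\frac\kappa G\epsilon_t(\theta).\tag{3}$$
The last step bounds expected conditional total variation by twice the joint total variation. Changing measure to $\bar P_t$ gives $|\bar A_t(f)|\le2K\epsilon_t(\theta)$.

Lemma A.1 and Jensen's inequality give
$$\mathbb E\sum_t\epsilon_t(\theta^*)^2\le\log N,\qquad\mathbb E\max_t\sum_{s<t}\epsilon_s(\theta^t)^2\le2\log(T\sqrt N).$$
This proves part (2).

For part (3), equation (1) yields
$$V^*-V^{\pi_t^0}=\mathcal D_t(f^t)+B(\pi_t^1,f^*)-B(\pi_t^1,f^t).$$
The laws of $\tau_t^1$ under $P_t^\theta$ and $\bar P_t$ do not depend on the draw $\theta^t$. So the last difference has expectation
$$\mathbb E\sum_{\theta=(f,r)}p_t(\theta)\big(\mathbb E_{P_t^\theta}-\mathbb E_{\bar P_t}\big)\Gamma_f(\tau^1)\le G\,\mathbb E\epsilon_t(\theta^*).$$
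Summing and using Cauchy–Schwarz proves the first inequality. The second follows from part (1), because (3) gives $|\mathbb EA_t(f^*)|\le(\kappa/G)\mathbb E\epsilon_t(\theta^*)$. ∎

## Appendix B. Proof of Theorem 4.6

Let $m=1+\lceil\log_2T\rceil$, and put $\lambda_k=2^kL^2\iota$ for $0\le k<m$. Then $\lambda_{m-1}\ge T$. Write $c_a(f)=(\ell_1(f),\dots,\ell_a(f))$, so that $\|c_a(f)\|^2\le T$.

### B.1 Uniform concentration

In this subsection, $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ refer to either one of the two filtrations.

We use Maurey's sampling method; compare [17]. Every $u\in\mathbb R^{\mathcal F}$ with $\|u\|_1\le1$ is the mean of a distribution on zero and the signed coordinate vectors. Let $\hat u$ be the average of $q$ independent draws from it. For $\ell\in[-1,1]^{\mathcal F}$,
$$\mathbb E\langle\hat u,\ell\rangle^2\le\langle u,\ell\rangle^2+1/q,\qquad\mathbb P\big(|\langle\hat u-u,\ell\rangle|>\epsilon\big)\le2e^{-q\epsilon^2/2}.\tag{4}$$

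**Lemma B.1.** With probability at least $1-1/(4T)$, for all $b\le T$ and $\|u\|_1\le1$,
$$\sum_{t\le b}\mathbb E_{t-1}\langle u,\ell_t\rangle^2\lesssim\sum_{t\le b}\langle u,\ell_t\rangle^2+\lambda_0.$$

*Proof.* We adapt the margin argument of [20]. Consider $\epsilon=2^{-i}$ for $0\le i\le\lceil\log_2\sqrt T\rceil$, and take $q=\lceil2L/\epsilon^2\rceil$. There are at most $(2N+1)^q$ possible averages $\hat u$. Apply Lemma E.1(1) to $\mathbf 1\{|\langle\hat u,\ell_t\rangle|>2\epsilon\}$, with a union bound over $\epsilon$ and these averages.

Averaging over $\hat u$ and using (4) gives
$$\sum_{t\le b}\mathbb P_{t-1}\big(|\langle u,\ell_t\rangle|>3\epsilon\big)\lesssim\sum_{t\le b}\mathbf 1\{|\langle u,\ell_t\rangle|>\epsilon\}+q\iota.$$
Multiply by $\epsilon^2$ and sum over $\epsilon$. The claim follows because, for $|x|\le1$,
$$x^2\le\frac9T+36\sum_\epsilon\epsilon^2\mathbf 1\{|x|>3\epsilon\},\qquad\sum_\epsilon\epsilon^2\mathbf 1\{|x|>\epsilon\}\le\frac43x^2.\qquad∎$$

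**Lemma B.2.** With probability at least $1-1/(2T)$, Lemma B.1 and the following statement both hold. Let $0\le a<b\le T$, $n=b-a$, $\lambda\in\{\lambda_k\}$ and $v\in\mathbb R^a$. Suppose $\|u\|_1\le1$ and $\sum_{t\le b}\langle u,\ell_t\rangle^2\le\lambda$. Then
$$\Big|\sum_{a<t\le b}\langle v,c_a(f^t)\rangle\langle u,\ell_t-\mathbb E_{t-1}\ell_t\rangle\Big|\lesssim\Big(\sqrt\lambda\|v\|+\max_{a<t\le b}|\langle v,c_a(f^t)\rangle|\Big)\sqrt{T+n\iota}.$$

*Proof.* We use a PAC-Bayes argument with Gaussian perturbations, as in [3]. Fix $a,b,\lambda$ and set
$$\lambda'=\min(\lambda,n),\qquad q=\Big\lceil\frac{\sqrt{Tn/\iota}}{\lambda}\Big\rceil,\qquad\eta^2=\frac{T/\lambda+q\iota}{\lambda'+n/q}.$$
For fixed $(\tilde v,\hat u)$, let $Z_t=\langle\tilde v,c_a(f^t)\rangle\langle\hat u,\ell_t\rangle$. Its first factor is predictable for $t>a$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for every real $x$,
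$$\mathbb E\exp\sum_{a<t\le b}\Big(\eta(Z_t-\mathbb E_{t-1}Z_t)-\frac{\eta^2}2(Z_t^2+\mathbb E_{t-1}Z_t^2)\Big)\le1.$$

Integrate against the reference law under which $\tilde v\sim\mathcal N(0,I/T)$ and the $q$ draws defining $\hat u$ are uniform. Apply Markov's inequality, a union bound over $(a,b,\lambda)$, and the Donsker–Varadhan formula. With probability at least $1-1/(4T)$, the exponent averaged under any other law is at most that law's relative entropy plus $O(\iota)$.

By homogeneity, assume that the first factor in the claimed bound equals one. Take $\tilde v\sim\mathcal N(v,I/T)$ and, independently, the Maurey draws for $u$. The relative entropy is at most $T/(2\lambda)+q\log(2N+1)$.

The average of $\langle\tilde v,c_a(f^t)\rangle^2$ is at most $2$. By (4) and Lemma B.1, the average of $\sum_t(Z_t^2+\mathbb E_{t-1}Z_t^2)$ is $O(\lambda'+n/q)$. The required sum is therefore at most a constant times
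$$\sqrt{(T/\lambda+q\iota)(\lambda'+n/q)}\le\sqrt{T+2n\iota+2\sqrt{Tn\iota}}\lesssim\sqrt{T+n\iota}.$$
Replacing $v$ by $-v$ gives the absolute value. ∎

### B.2 The low-rank argument

Assume Lemma B.2 holds for both filtrations. This has probability at least $1-1/T$. The remaining argument is deterministic, so its choices may depend on the whole sample path.

**Step I: Factorization.** The low-rank approximation of $A$ has entries bounded by $2$. Among its columns, choose a basis of maximal volume, that is, a barycentric spanner [1]. Cramer's rule gives vectors in $\mathbb R^d$ with
$$|A_t(f)-\langle X_t,W(f)\rangle|\le T^{-1/2},\qquad\|X_t\|\le2\sqrt d,\qquad\|W(f)\|\le\sqrt d.$$

**Step II: Ridge regression at every scale.** Fix $a\in\{0,\dots,T-1\}$ and let $S_a=\{f^t:t>a\}$. For a distribution $\nu$ on $S_a$ and $\alpha\in\mathbb R^{a\times d}$, define
$$Q_k(\nu,\alpha)=T^{-1}I+\lambda_k\alpha^\top\alpha+\mathbb E_\nu\big[(W-\alpha^\top c_a)(W-\alpha^\top c_a)^\top\big].$$
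The ridge solution
$$\alpha_k=(\lambda_kI+\mathbb E_\nu c_ac_a^\top)^{-1}\mathbb E_\nu c_aW^\top$$
minimizes this matrix in the semidefinite order. Put $Q_k=Q_k(\nu,\alpha_k)$ and $w_k=W-\alpha_k^\top c_a$. The normal equations and minimality give
$$\mathbb E_\nu c_aw_k^\top=\lambda_k\alpha_k,\qquad\mathbb E_\nu w_kW^\top=Q_k-T^{-1}I,\qquad Q_k\preceq Q_{k+1}\preceq2Q_k.\tag{5}$$

As in optimal design [14], choose $\nu$ to maximize $\sum_k\log\det Q_k$, and call the maximum $\Psi(a)$. Since each $\alpha_k$ is stationary, the partial derivative with respect to $\nu(f)$ is
$$h(f)=\sum_kw_k(f)^\top Q_k^{-1}w_k(f).$$
With $D=dm$, first-order optimality gives
$$h(f)\le\mathbb E_\nu h\le D\qquad(f\in S_a).\tag{6}$$

**Step III: Few epochs.** Let $a\le b<T$, and use primes for the objects constructed at $b$. We have $S_b\subseteq S_a$, and we may pad $\alpha_k$ with zero rows. Hence $Q_k'\preceq Q_k(\nu',\alpha_k)$, and (6) gives
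$$\sum_k\operatorname{tr}(Q_k^{-1}Q_k')\le D+\mathbb E_{\nu'}h-\mathbb E_\nu h\le D.$$
Let $x_1,\dots,x_D$ be the eigenvalues of the matrices $Q_k^{-1}Q_k'$. Then
$$\Psi(a)-\Psi(b)=-\sum_i\log x_i\ge\sum_i(x_i-1-\log x_i).$$
Each summand on the right is nonnegative. Thus $\Psi$ is nonincreasing, and
$$\Psi(a)-\Psi(b)\le1\quad\Longrightarrow\quad Q_k'\succeq e^{-2}Q_k\ \text{ for all }k.\tag{7}$$

Also $Q_k\succeq T^{-1}I$, and comparison with $\alpha=0$ gives $\operatorname{tr}Q_k\le2d$. So $\Psi$ varies by at most $D\log(2T)$.

Partition $\{0,\dots,T-1\}$ into the intervals on which $\lfloor\Psi(0)-\Psi(\cdot)\rfloor$ is constant. There are $J\lesssim dL^2$ such epochs. Assign rounds $a+1,\dots,b+1$ to the epoch $[a,b]$. Round $b+1$ contributes at most one. It remains to treat the $n=b-a$ rounds in $(a,b]$.

**Step IV: Decomposition within an epoch.** Put $\alpha_m=0$ and define
$$R_k=(\alpha_k-\alpha_{k+1})(Q_k')^{-1/2},\qquad g_{k,t}=R_k^\top c_a(f^t),\qquad\tilde g_t=(Q_0')^{-1/2}w_0(f^t).$$
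Telescoping gives
$$W(f^t)=(Q_0')^{1/2}\tilde g_t+\sum_k(Q_k')^{1/2}g_{k,t}.$$
Moreover,
$$\|R_k\|\lesssim\lambda_k^{-1/2},\qquad\|g_{k,t}\|\lesssim\sqrt D,\qquad\|\tilde g_t\|\lesssim\sqrt D.\tag{8}$$
The first bound follows from $\lambda_k\alpha_k^\top\alpha_k\preceq Q_k$, (5) and (7). The bounds on $\tilde g_t$ and on $g_{k,t}=(Q_k')^{-1/2}(w_{k+1}-w_k)(f^t)$ for $k<m-1$ follow from (5)–(7). For $k=m-1$, use the first bound and $\|c_a\|^2\le T\le\lambda_{m-1}$.

Define linear maps $U_k:\mathbb R^{\mathcal F}\to\mathbb R^d$ by
$$U_kx=(Q_k')^{-1/2}\,\mathbb E_{f\sim\nu'}[w_k'(f)x(f)].$$
Cauchy–Schwarz and the first identity in (5) give, for all $\omega\in\mathbb R^d$,
$$\|U_kx\|^2\le\mathbb E_{\nu'}x^2,\qquad\|U_k^\top\omega\|_1\le\|\omega\|,\qquad\sum_{t\le b}\langle U_k^\top\omega,\ell_t\rangle^2\le\lambda_k\|\omega\|^2.\tag{9}$$
The second identity in (5) and Step I give $\|U_kA_t-(Q_k')^{1/2}X_t\|\le3\sqrt{d/T}$. Therefore
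$$A_t(f^t)=\langle\tilde g_t,U_0A_t\rangle+\sum_k\langle g_{k,t},U_k\bar A_t\rangle+\sum_k\langle g_{k,t},U_k(A_t-\bar A_t)\rangle+O\big(m\sqrt{dD/T}\big).\tag{10}$$

**Step V: Bounding the three terms.** Apply Jensen's inequality and Lemma B.1 to each row of $U_0$. By (9), $\sum_{t\le b}\|U_0A_t\|^2\lesssim d\lambda_0$. So the first term of (10) sums to $O(\sqrt{nDd\lambda_0})$.

The law $\nu'$ is supported on hypotheses drawn after round $b$. Hence (9) gives $\sum_{t\le b}\|U_k\bar A_t\|^2\le\beta$. The second term sums to $O(m\sqrt{nD\beta})$.

For the third term, let $\omega$ be uniform on $\{\pm1\}^d$, so that $\langle x,y\rangle=\mathbb E_\omega\langle\omega,x\rangle\langle\omega,y\rangle$. Note that
$$A_t-\bar A_t=(\ell_t-\bar A_t)-(\ell_t-A_t).$$
Apply Lemma B.2 in each filtration with $v=R_k\omega$ and $u=U_k^\top\omega/\sqrt d$. These are admissible by (9). By (8) and the sub-Gaussian maximal inequality,
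$$\sqrt{\lambda_k}\|v\|\lesssim\sqrt d,\qquad\mathbb E_\omega\max_t|\langle\omega,g_{k,t}\rangle|\lesssim\sqrt{DL}.$$
So the third term sums to $O(m\sqrt{dDL(T+n\iota)})$.

Summing over epochs and using Cauchy–Schwarz,
$$\Big|\sum_tA_t(f^t)\Big|\lesssim J+m\sqrt{dDT}+\sqrt{JTDd\lambda_0}+m\sqrt{JTD\beta}+m\sqrt{dDL\,JT(J+\iota)}.$$
Substituting $m\lesssim L$, $D\lesssim dL$, $J\lesssim dL^2$ and $\lambda_0=L^2\iota$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4.2

**Step I: Squared errors from the repeated rollout.** Fix $f,g\in\mathcal F$, and let $\gamma=(\Gamma_f-\Gamma_g)/(2G)\in[-\frac12,\frac12]$. Define
$$Y_s=\gamma(\tau_s^0),\qquad b(\pi)=\mathbb E_\pi\gamma,\qquad b_s=b(\pi_s^0),\qquad\xi_s=Y_s-b_s.$$
Let $Z_s=\ell_s(f)-\ell_s(g)$, with true drift $a_s$ and predictive drift $\bar a_s$. Under the lagged rule, $a_s=b_{s-1}-b_s$ for $s\ge2$. Thus
$$\sum_{s=2}^na_s^2=2\sum_{s=2}^nb_{s-1}a_s+b_n^2-b_1^2.\tag{11}$$

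The draw in round $s$ depends on $Y_{s-1}$, so we must account for the movement of the posterior. Let $m_s$ be the average of $b(\pi_{f'})$ over $(f',r')\sim p_s$, and put
$$\Lambda=\sum_{s=2}^T\mathrm{TV}(p_s,p_{s-1})^2.$$
Then $\sum_s(m_s-m_{s-1})^2\le\Lambda$. Pinsker's inequality and the entropy chain rule give $\mathbb E\Lambda\le\frac12\log N$. Now write
$$\begin{aligned}b_{s-1}a_s={}&Y_{s-1}\bar a_s-\xi_{s-1}(m_{s-1}-m_s)\\&+Y_{s-1}(Z_s-\bar a_s)-Y_{s-1}(Z_s-a_s)-\xi_{s-1}(b_{s-1}-m_{s-1}+m_s-b_s).\end{aligned}$$

The three terms on the second line are martingale differences. The first two have mean zero given $\mathcal H_{s-1}$ and $\mathcal K_{s-1}$ respectively, with conditional variances at most $Y_{s-1}^2$.

The third is $\mathcal K_{s-1}$-measurable and has mean zero given $\mathcal K_{s-2}$. Indeed, $b_{s-1}-m_{s-1}$ is $\mathcal K_{s-2}$-measurable, while $m_s-b_s$ has mean zero given $M$ and the first $s-1$ rounds. Its conditional variance is at most $4\mathbb E[Y_{s-1}^2\mid\mathcal K_{s-2}]$.

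Let $U_n=\iota+\sum_{s\le n}Y_s^2$. By Lemma E.1 and a union bound, the following hold with probability at least $1-1/T$, for all $f,g,n$:

- $\sum_{s\le n}\mathbb E[Y_s^2\mid\mathcal K_{s-1}]\lesssim U_n$, and hence $\sum_{s\le n}\xi_s^2\lesssim U_n$.
- Each of the three martingale sums is $O(\sqrt{\iota U_n})$.

Applying Cauchy–Schwarz to the other two terms, we obtain from (11)
$$\sum_{s\le n}a_s^2\lesssim\sqrt{U_n\Big(\iota+\Lambda+\sum_{s\le n}\bar a_s^2\Big)}.\tag{12}$$

**Step II: Bounding the variance by the regret.** Put $R=\mathrm{Regret}(T)/G$ and
$$\beta_t=\sum_{s<t}\big(\mathcal D_s(f^t)/(2G)\big)^2\le T.$$
Use (12) with $f=f^t$, $g=f^*$ and $n=t-1$. By Lemma 4.5(1), its left side is $\beta_t$.

We have $Y_s^2\le(\Gamma_{f^t}+\Gamma_{f^*})(\tau_s^0)/(4G)$. For $s<t$, the posterior sampling identity and (1) give
$$\mathbb E\Gamma_{f^t}(\tau_s^0)=\mathbb E\Gamma_{f^*}(\tau_s^0)=\mathbb E[V^*-V^{\pi_s^0}].$$
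Thus $\mathbb EU_{t-1}\le\iota+R$. The failure event contributes at most one to $\mathbb E\beta_t$. Lemma 4.5(2) and Cauchy–Schwarz now give
$$\mathbb E\beta_t\lesssim K\sqrt{\iota(\iota+R)}.$$

**Step III: Summation.** Let $d=d_E$. Group the rounds into $O(L)$ sets according to the dyadic interval containing $1+\beta_t$. Apply Lemma E.2 to each subsequence, with $\epsilon=T^{-1/2}$. By Cauchy–Schwarz,
$$\frac1{2G}\sum_t|\mathcal D_t(f^t)|\lesssim\sqrt{dL\sum_t(1+\beta_t)}+dL+\sqrt T.$$
Set $x=(dLTK)^{2/3}\iota^{1/3}$. Lemma 4.5(3) yields
$$R\lesssim x^{3/4}(\iota+R)^{1/4}+dL+\sqrt{T\iota}.$$
If $x\ge T$, then $R\le x$ trivially. Otherwise $T>(dLK)^2\iota$, so each of $\iota$, $dL$ and $\sqrt{T\iota}$ is at most $x$. In both cases $R\lesssim x$, which is the claim. ∎

## Appendix D. Proofs of Theorem 4.3 and Corollary 4.4

**Step I: Construction.** Put $n=\lfloor d/8\rfloor$ and $\rho^2=101/n$. Then $n\ge48\log N$ and $\rho\le\frac12$. We choose $p\in(0,\frac18]$ later.

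At $s_1$, the learner takes an action $i\in[N]=\{1,\dots,N\}$ and receives no reward. It moves to a state $(z,b)\in\{0,1\}^N\times\{0,1\}$, where it can *stay* or *go*. For $k\in[N]$, define hypothesis $k$ by
$$r_2^{(k)}((z,b),\text{stay})=\frac{1+b}3,\qquad r_2^{(k)}((z,b),\text{go})=\frac{b+2z_k}3,$$
$$f_2^{(k)}=r_2^{(k)},\qquad f_1^{(k)}(s_1,i)=\frac12+\frac p3+\frac p3\mathbf 1\{i=k\}.$$

Under a preliminary prior $\mu^0$, the true index $j$ is uniform on $\{2,\dots,N\}$. Independently, the $\sigma_{ik}$ with $i\ge2$ are independent uniform signs, and $\sigma_{1k}=0$. Put
$$\phi(z)=\frac{z-p}{1-p},\qquad\psi(b)=2p(2b-1).$$
After action $i$, set $z_i=0$ and generate the following parts independently:

- For each $k\notin\{i,j\}$, draw $z_k\sim\mathrm{Ber}(p(1+\rho\sigma_{ik}))$.
- If $i=j$, draw $b\sim\mathrm{Ber}(\frac12+2p)$.
- If $i\ne j$, draw $(z_j,b)$ with density $1+\rho\sigma_{ij}(\phi(z_j)-\psi(b))$ relative to $\mathrm{Ber}(p)\otimes\mathrm{Ber}(\frac12)$.

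In the last case, $\mathbb Ez_j=p+\rho p\sigma_{ij}$ and $\mathbb Eb=\frac12-\rho p\sigma_{ij}$. Since $V_2^*(z,b)=(1+b+z_j)/3$, it follows that $Q^*=f^{(j)}$.

The greedy policy $\pi_i$ of hypothesis $i$ takes action $i$ and then stays. Its regret is at least $p/2$ when $i\ne j$. Take $\pi_{\rm ref}=\pi_1$, whose trajectory law is the same in every model.

The second-step Bellman error of every hypothesis vanishes under every $\pi_i$. At the first step,
$$\mathcal E(\pi_i,f^{(k)})=\frac p3(w_{ik}-w_{ij}),\qquad w_{ii}=2,\quad w_{ik}=-\rho\sigma_{ik}\ \ (i\ne k).\tag{13}$$

**Step II: The eluder dimension.** We show that, with probability at least $1-N^{-3}$, there is no eluder sequence of length $8n$ at any scale.

View pairs $(\pi_i,\pi_{i'})$ as edges on $[N]$. After rescaling by $3/p$, the columns of $\mathcal D$ are
$$g_k(i,i')=(w_{ik}-w_{ij})-(w_{i'k}-w_{i'j}),\qquad|g_k|\le5.$$
Each is a difference of vertex potentials.

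Consider an eluder sequence of length $8n$. By the Dirichlet principle, each new edge either joins two components or joins vertices whose effective resistance exceeds one. In the latter case, the matrix-tree theorem shows that it at least doubles the number of maximal spanning forests.

Suppose a maximal forest among the first $5n$ edges has $n'$ edges. Then $2^{5n-n'}\le\binom{5n}{n'}$. For $n'\le n$, this would imply $16^n\le(5e)^n$, which is false. So these edges contain a forest $F$ with $n$ edges.

The last $3n$ witnesses are distinct and differ from $j$. At least $n$ of their indices are not vertices of $F$. Each such index $k$ satisfies
$$\sum_{x\in F}g_k(x)^2\le25.\tag{14}$$

Now fix $j$, a forest with $n$ edges, and $n$ indices outside its vertices and different from $j$. Condition on column $j$ of $\sigma$. Root each tree, using vertex $1$ as a root if it is present, and reveal the signs from the roots outward.

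For each of the $n^2$ edge-index pairs, the new sign makes $|g_k(x)|\ge\rho$ with conditional probability at least $\frac12$. Except with probability $e^{-n^2/8}$, this occurs more than $n^2/4$ times. The total squared sum then exceeds $n^2\rho^2/4>25n$, contradicting (14).

There are at most $N^{3n}$ choices of forest and indices, and $N^{3n}e^{-n^2/8}\le N^{-3}$. Let $\mu$ be $\mu^0$ conditioned on having no eluder sequence of length $8n$. Under $\mu$, we have $d_E<8n\le d$.

**Step III: A search problem.** Work first under $\mu^0$. Consider any adaptive strategy that queries distinct actions in $\{2,\dots,N\}$. It either makes at most $2T$ queries with one rollout each, or at most $T$ queries with two rollouts each.

In a null experiment, generate every $z_k$ with $k\ne i$ by the first rule of Step I, and let $b$ be an independent fair bit. Compare this with true index $j\ne i$, averaging over the fresh signs in row $i$.

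For one rollout, the two laws are identical. For two rollouts, their likelihood ratio is
$$\frac{1+\rho^2(\phi-\psi)(\phi'-\psi')}{1+\rho^2\phi\phi'},$$
where $\phi=\phi(z_j)$, $\psi=\psi(b)$, and primes denote the second rollout. The denominator is at least $27/28$.

Under the product Bernoulli law, these four variables are independent and centered, with $\mathbb E\phi^2=p/(1-p)$ and $\mathbb E\psi^2=4p^2$. The $\chi^2$-divergence therefore satisfies
$$\chi^2\le\frac{28}{27}\rho^4\Big(16p^4+\frac{8p^3}{1-p}\Big)\le12\rho^4p^3.$$
For one rollout take $p=\frac18$. For two, take
$$p=\min\Big\{\frac18,\Big(\frac{\log N}{24\rho^4T}\Big)^{1/3}\Big\}.$$

Let $\Lambda_j$ be the product of the likelihood ratios before action $j$ is queried. In both cases, its second moment under the null is at most $\sqrt N$. By Cauchy–Schwarz, the probability of querying the true index is
$$\frac1{N-1}\sum_{j\ge2}\mathbb E_{\rm null}\big[\Lambda_j\mathbf 1\{j\text{ is queried}\}\big]\le\sqrt{\frac{2T\sqrt N}{N-1}}\le\frac1{15T}.\tag{15}$$

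**Step IV: Thompson sampling rarely repeats a draw.** Run TS with prior $\mu^0$. Until it repeats a draw, it can be simulated by a search strategy. The independent and fixed rules use one rollout per draw, and the lagged rule uses two. Reference rollouts need no knowledge of the model. Neither do the labels, whose probabilities depend only on the observed bits $b$.

By (15), TS draws $j$ before any repetition with probability at most $1/(15T)$.

Given the past, each new draw has the same law as $j$. So the probability that a given draw is the first repetition equals the probability that the preceding draws are distinct and include $j$. This is also at most $1/(15T)$. There are at most $2T$ draws, and hence
$$\mathbb P(\text{some draw equals }j)\le\frac{2T+1}{15T}\le\frac15.$$

**Step V: Changing the prior.** We couple TS under $\mu^0$ and under $\mu$; compare [21]. Regard each posterior draw as a draw of the whole model. Use the same true model and the same draws in both processes until one of them falls outside the conditioning event of Step II. At that point, resample it from the conditioned law in the second process.

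In the first process, each of these models has marginal law $\mu^0$. The coupling therefore fails with probability at most $(2T+1)N^{-3}$.

Under $\mu$, no draw equals $j$ with probability at least $2/3$. Thus $\mathrm{Regret}(T)\ge pT/3$. Since $\rho^{-4}$ is of order $d^2$, the two choices of $p$ prove Theorem 4.3. ∎

**Proof of Corollary 4.4.** Let $R_t\in[0,H]$ be the observed return. Take $\Theta=\mathcal F$ and
$$\ell_t(f)=\frac{v_f-\Gamma_f(\tau_t)-R_t}{2G}.$$
By (1), $A_t(f)=\mathcal E(\pi_{f^t},f)/(2G)$, and $\ell_t(f)$ has mean zero under $P_t^f$. Hence $|\bar A_t(f)|\le2\epsilon_t(f)$. Lemma A.1, with densities taken relative to $\bar P_t$, gives $\mathbb E\beta\lesssim\iota$. Since $\mathbb Ev_{f^t}=\mathbb EV^*$, the regret equals $2G\,\mathbb E\sum_tA_t(f^t)$. Theorem 4.6 gives the upper bound.

For the lower bound, use the construction with $d=\lceil400\log N\rceil$ and $p=\frac18$. Observed rewards are known functions of $b$, so the one-rollout argument is unchanged.

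It remains to bound the ordinary Bellman eluder dimension with respect to the greedy policies. Only the first step has nonzero error, and (13) gives $\mathcal E(\pi_1,f^{(k)})=0$ for $k\ne1$. From an ordinary eluder sequence, delete the element witnessed by $k=1$, if there is one, and pair each remaining policy with $\pi_1$. The result is a pairwise eluder sequence. So the ordinary dimension is at most $8n\le d$. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** Let $(Z_t)$ be adapted and $\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$, simultaneously for all $n\le T$.

1. If $Z_t\in[0,1]$, then $\sum_{t\le n}\mathbb E_{t-1}Z_t\le2\sum_{t\le n}Z_t+2\log(1/\delta)$.
2. If $\mathbb E_{t-1}Z_t=0$ and $|Z_t|\le2$, then $|\sum_{t\le n}Z_t|\lesssim\sqrt{x\big(x+\sum_{t\le n}\mathbb E_{t-1}Z_t^2\big)}$, where $x=\log(4T/\delta)$.

Part (1) follows from $\mathbb E_{t-1}e^{-Z_t}\le e^{-\mathbb E_{t-1}Z_t/2}$ and Ville's inequality. Part (2) is Freedman's inequality [10] with a union bound over dyadic variance levels.

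**Lemma E.2** ([13, Lemma 41], for point masses). Let a class of functions bounded by one have $\epsilon$-eluder dimension at most $d$. Suppose $g_1,\dots,g_n$ belong to it and $\sum_{s<t}g_t(x_s)^2\le\beta$ for every $t\le n$. Then
$$\sum_{t\le n}|g_t(x_t)|\lesssim\sqrt{d\beta n}+d+n\epsilon.$$

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[3] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[4] F. Chen, Z. Jia, A. Rakhlin and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.

[5] C. Dann, M. Mohri, T. Zhang and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021.

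[6] K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

[7] Y. Duan, C. Jin and Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. *ICML*, 2021.

[8] S. Feng and J. Fu. Thompson sampling in online RLHF with general function approximation. arXiv:2505.23927.

[9] D. Foster, N. Golowich, J. Qian, A. Rakhlin and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

[10] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[11] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

[12] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

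[13] C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

[14] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[15] H. Liu, C.-Y. Wei and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.

[16] E. Novoseller et al. Dueling posterior sampling for preference-based reinforcement learning. *UAI*, 2020.

[17] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

[18] I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.

[19] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

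[20] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[21] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

[22] Y. Wang, Q. Liu and C. Jin. Is RLHF more difficult than standard RL? *NeurIPS*, 2023.

[23] R. Wu and W. Sun. Making RL with preference-based feedback efficient via randomization. *ICLR*, 2024.
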